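\documentclass[letterpaper, 10pt, conference, onecolumn]{ieeeconf}
\usepackage{amssymb,amsmath}
\usepackage{cite}
\def\r{\mathbb{R}}
\def\one{\mathbf{1}^{\top}}
\def\e{\varepsilon}

\title{Undecidability of cycle slipping and gradient-like behavior for high-order sinusoidal phase-locked loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two basic questions about a phase synchronization system are whether all its solutions converge (\emph{gradient-like behavior}) and how many cycles they slip. For systems of high order, frequency-algebraic criteria give sufficient conditions and upper bounds. We prove that no algorithm answers either question exactly. This holds for the classical phase-locked loop with one sinusoidal detector and a stable linear filter of a fixed, large order with real algebraic coefficients, with or without a parameter at the higher derivative. Gradient-like behavior is undecidable for every algebraic detuning $\beta\in(0,1)$, even if the locked state is exponentially stable. For algebraic $\beta$ close to $1$, no algorithm distinguishes a loop which slips no cycle from a given ball of initial states from a loop which slips infinitely many cycles from almost every point of that ball. In both constructions one of the two equilibria is non-hyperbolic. The proof shows how to prescribe the amplitude equations of the loop by the choice of its linear filter alone, while keeping control of all solutions.
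\end{abstract}

\section{INTRODUCTION}

Phase-locked loops (PLL), pendulums and synchronous machines are modeled by a linear block in feedback with a periodic function of the phase error $\sigma$. Such a phase synchronization system is called \emph{gradient-like} if each solution tends to an equilibrium. For a PLL this property defines the pull-in range \cite{LKYY}. The transient process is measured by the \emph{number of slipped cycles}
\begin{equation}\label{slips}
\sup_{t\ge0}\big\lfloor |\sigma(t)-\sigma(0)|/2\pi\big\rfloor\in\{0,1,\dots,\infty\},
\end{equation}
a notion which goes back to Stoker \cite{Stoker}.

Ershova and Leonov \cite{EL} bounded (\ref{slips}) for multidimensional systems by means of periodic Lyapunov functions. Their bounds were carried over to Volterra equations in \cite{LRS} and written as matrix inequalities in \cite{YH}. Smirnova, Proskurnikov and Utina \cite{SPU} stressed the need for close estimates and obtained bounds which are uniform in a small parameter at the higher derivative. Further refinements are given in \cite{SP,EPS}. All these criteria are only sufficient. Exact answers are available for loops of low order, where separatrices can be traced \cite{KLYY}. It is natural to ask whether continued refinement can give exact answers for every order, at least for the sinusoidal detector.

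Negative results are known for much wider classes of systems. Stability is undecidable for discrete-time systems with componentwise saturation \cite{BBKT}. For polynomial vector fields, Korda \cite{Korda} proved that Lyapunov stability and global asymptotic stability are undecidable, and Shevchenko, Liu and Liu \cite{SLL} extended the latter result to homogeneous fields. These constructions have many nonlinear terms at their disposal. A PLL has a single scalar nonlinearity, which is fixed in advance.

In this paper we show that both questions are nevertheless undecidable for sinusoidal PLLs with stable filters of a fixed large order and real algebraic coefficients. Theorem 1 treats gradient-like behavior for any algebraic detuning in $(0,1)$. Theorem 2 treats cycle slipping for algebraic detunings close to $1$. It implies that every correct algorithmic estimate fails to give any finite bound in infinitely many cases where no cycle is slipped.

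The filter we construct contains weakly coupled resonators. Their energies obey relations of Manley--Rowe type \cite{MR}, which we derive by averaging \cite{BM}. The coefficients of these relations are values of the frequency response at combination frequencies, so they can be prescribed. Choi and LeBlanc \cite{CL} realized jets of amplitude equations in scalar delay equations, locally and by choosing the nonlinearity. Here the nonlinearity is fixed and the analysis is global. Testing for integers by trigonometric functions is an idea of Richardson \cite{Rich}. A computation in angular variables which drives a radial variable is used in \cite{Korda}, and torus flows are combined with Diophantine equations in \cite{SLL}. We need a different polynomial system, one which tolerates the remainders of averaging, and we construct it in Section III.

\section{Problem setup}

Consider the loop
\begin{equation}\label{pll}
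\dot{\mathbf x}=A\mathbf x+\mathbf b\,\varphi(\sigma),\qquad
\mu\ddot\sigma+\dot\sigma=\mathbf c^{\top}\mathbf x+\rho\,\varphi(\sigma),\qquad
\varphi(\sigma)=\sin\sigma-\beta .
\end{equation}
Here $\mu\ge0$, the detuning $\beta$ lies in $(0,1)$, and $A$ is a Hurwitz matrix, whose size is the \emph{order of the filter}. Elimination of $\mathbf x$ gives the Volterra equation of \cite{SPU}, without delay and with the kernel $-\mathbf c^{\top}e^{At}\mathbf b$. The state is $(\mathbf x,\sigma,\dot\sigma)$ if $\mu>0$ and $(\mathbf x,\sigma)$ if $\mu=0$. The loops below have two equilibria per period, with $\mathbf x=0$ and the phases
$$
\sigma_+=\arcsin\beta\quad\text{(the \emph{locked state})},\qquad \sigma_-=\pi-\arcsin\beta .
$$

All coefficients are real algebraic numbers, given by minimal polynomials and isolating intervals. A sequence of loops is \emph{computable} if an algorithm produces the coefficients of the $n$-th loop from $n$. Rescaling time turns any $\mu>0$ into any other. So it suffices to treat $\mu=0$ and one small algebraic $\mu>0$.

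We use two classical theorems. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an integer polynomial $\Phi$ for which the recursively enumerable set
$$
W=\{n\ge1:\ \Phi(n,n_2,\dots,n_M)=0\text{ for some }n_2,\dots,n_M\in\mathbb Z\}
$$
is undecidable. By Tarski's theorem \cite{Tarski}, quantifiers over the reals can be eliminated effectively. In particular, if a system of polynomial equations and inequalities with real algebraic coefficients has exactly one real solution, this solution is algebraic and can be computed.

Our goal is to construct computable sequences of loops whose behavior tells whether $n\in W$. The number $n$ enters only through $a=1/n$, and the constructions are uniform in $a\in[0,1]$. The other constants are chosen once, rational or algebraic. They are finitely many, so they need not be found effectively. The letters $c,C$ denote positive constants, and $\one Y=\sum_jY_j$.

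\section{A robust polynomial system which tests a Diophantine equation}

Let $D$ be the degree of $\Phi$ and let $\Phi^h(x)=x_0^D\Phi(x_1/x_0,\dots,x_M/x_0)$. For $x=(x_0,\dots,x_{M+1})$ put
$$
E(x)=(ax_1-x_0)^2+\Phi^h(x)^2+\big((x_0-6)^2+x_{M+1}^2-1\big)^2,\qquad
E_1(x)=E(x)+\sum_{j=0}^M|e^{ix_j}-1|^2 .
$$

{\bf Lemma 1.} {\it If $n\in W$, then $E_1$ has a real zero. There is a rational $c_1\in(0,1]$ such that $(1+|x|^2)^DE_1(x)\ge c_1$ for all $n\notin W$ and all $x$.}

\begin{proof}
If $n\in W$, take $(x_0,\dots,x_M)=2\pi(1,n,n_2,\dots,n_M)$ and $x_{M+1}^2=1-(2\pi-6)^2$.

Conversely, let $E_1(x)=b^2<c_1(1+|x|^2)^{-D}$, where $b\ge0$ and $c_1$ is small. Then $x_j=2\pi n_j+O(b)$ with integers $n_j$ for $j\le M$. The last term of $E$ forces $n_0=1$. The first term gives $|n_1/n-1|\le Cb$. Hence $n\le2n_1\le C(1+|x|)$ and $|n_1-n|\le C\sqrt{c_1}<1$. The second term gives $|\Phi(n_1,\dots,n_M)|\le C(1+|x|)^Db<1$. Thus $n\in W$.
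\end{proof}

Introduce $u>0$ and $y=(p_0,\dots,p_{M+1},q_0,\dots,q_M,v)\in\mathbb C^{2M+4}=\r^{m-1}$. Fix rationally independent algebraic numbers $\nu_j\in[1,2]$ and a small rational $S_0\le1/10$, and let $u_0=S_0^2$. Define a vector field $y'=f(y,u)$ by
\begin{equation}\label{f}
p_j'=(i\nu_j+1-|p_j|^2)p_j,\qquad
q_j'=i\dot x_jq_j+\lambda_j(1-q_j),\qquad
v'=(i\Omega+1-|v|^2)v,
\end{equation}
where
\begin{gather*}
x_j=\frac{\operatorname{Im}p_j}{(\operatorname{Re}p_j)^2+u},\qquad
\lambda_j=\frac{u^2}{u^8+x_j^2},\qquad
\Omega=-\operatorname{Re}(v^2)+\frac{100u}{u_0}|v+1|^2+\frac{c_1|v-1|^2}{40\,Q},\\
Q=(1+|x|^2)^D\Big(E(x)+\sum_j|q_j-1|^2+\sum_j(|p_j|^2-1)^2+u\Big).
\end{gather*}
Here $\dot x_j$ is the derivative of $x_j$ along the first equation in (\ref{f}), with $u$ frozen. The point $x$ scans $\r^{M+2}$, the variable $q_j$ tracks $e^{ix_j}$, and $v$ is a switch which turns when $Q$ is small.

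The field $f$ is rational and $Q\ge u$. Clearing denominators, we get a polynomial $\Delta(y,u,a)$ such that $\Delta f$ is polynomial and $\Delta\ge u^{D_1}$ for $0<u\le1$ and some $D_1$.

Let $Y_b$ be the set where all complex coordinates satisfy $|y_i|\le b$. Put
$$
g(y,u)=\operatorname{Re}v-\frac13-\frac{4u}{u_0}-\sum_i\Big(\frac{|y_i|}3\Big)^{2D_2},
$$
with $D_2\ge3$ so large that the sum is at most $1/100$ on $Y_2$. Then $g\le-1/3$ if $y\notin Y_4$ or $u\ge u_0$.

Choose a rational affine bijection $\Pi$ of $\r^{m-1}$ onto $\{P\in\r^m:\one P=1\}$ whose components are positive on $Y_4$. Write $P=S\,\Pi(y)$, where $S=\one P$, and set $u=S^2$. The equations
\begin{equation}\label{model}
\frac{dS}{d\tau}=S^Kg,\qquad \frac{dy}{d\tau}=S^{K_0}\Delta\prod_j\Pi_j(y)\;f
\end{equation}
define a system $dP/d\tau=F(P)$. Take $K_0$ odd and large, and then $K$ even and large. Then $F$ is polynomial in $(P,a)$, has algebraic coefficients, and
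\begin{equation}\label{Fprop}
P_j\text{ divides }F_j,\qquad F(-P)=F(P),\qquad \one F=S^Kg,\qquad \one F\le-S^K/3\ \text{ for }S\ge S_0 .
\end{equation}

Let $0\le r\le S_0/100$. We call a $C^1$ curve $P(\tau)$, $\tau\ge0$, with $0<S\le S_0$ an \emph{$r$-trajectory} if the $\ell^1$-norm $\mathcal E$ of $dP/d\tau-F(P)$ satisfies
\begin{equation}\label{err}
\mathcal E\le S^{K-2}\ \text{ always},\qquad \mathcal E\le S^K/20\ \text{ whenever }S\ge r .
\end{equation}
Let $U$ be the open set given by
$$
0<S<S_0,\quad \big||p_j|-1\big|<u,\quad \big||v|-1\big|<u,\quad |q_j-e^{ix_j}|<u,\quad \arg v\in(2\pi/3,\pi).
$$
It does not depend on $n$ and meets every level $S\in(0,S_0)$.

{\bf Lemma 2.} {\it If $S_0$ is small and $K$ is large, every $r$-trajectory has the following properties.

1) Either $\limsup S\le r$, or $S>S_0/25$ at arbitrarily large times. If $n\notin W$, the first alternative holds.

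2) Let $P(0)\in U$ and $S(0)\le r$. Then either $S\le2r$ for all $\tau$, or $S>S_0/25$ at some time. If $n\notin W$, the first alternative holds.

3) Let $n\in W$ and $P(0)\in U$, and let $P$ be a $0$-trajectory from some time on. Then $S>S_0/25$ at arbitrarily large times.}

\begin{proof}
If $S\ge r$ and $|g|\ge1/12$, then $dS/d\tau$ has the sign of $g$ and modulus at least $S^K/30$. So $\limsup S\le r$ whenever $g\le-1/12$ eventually. This settles the trajectories which never meet $Y_4$.

\emph{Step 1: the moduli.} On $Y_4$ use the time $s$ with $ds=S^{K_0}\Delta\prod\Pi_j\,d\tau$, and let a prime denote $d/ds$. By (\ref{err}), both $y'-f$ and $u'$ are $O(S^{K-3-K_0-2D_1})$. Once $S_0$ is fixed, we can therefore take $K$ so large that
$$
|y'-f|\le u^6,\qquad |u'|\le u^6 .
$$
On $Y_4$ we have $\lambda_j\ge u^4/17$, so $|y_i|'\le-u^4/20$ whenever $|y_i|\ge2$. Hence $Y_4$ and $Y_2$ are forward invariant. The time $s$ tends to infinity, since otherwise $u$ and $ds/d\tau$ would be bounded away from zero. As $u\ge c(1+s)^{-1/5}$, the integral of $u^4$ diverges, and the trajectory enters $Y_2$.

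Call $p_j$ or $v$ \emph{active} if its modulus differs from $1$ by at most $u$. By (\ref{f}), an active variable stays active. A variable whose modulus exceeds $1/4$ becomes active. If $v$ never becomes active, then $g\le-1/12$ and 1) holds. From now on $v$ is active.

\emph{Step 2: tracking.} Let $p_j$ be active. The derivatives of $x_j$ in $p_j$ and $u$ are $O(u^{-2})$. Hence $e_j=q_j-e^{ix_j}$ satisfies
$$
e_j'=(i\dot x_j-\lambda_j)e_j+\lambda_j(1-e^{ix_j})+O(u^4).
$$
Considering $|x_j|\le u$ and $|x_j|>u$ separately, we get $\lambda_j|x_j|\le\lambda_ju+u$. So for small $u_0$ the ratio $b_j=|e_j|/u$ obeys
$$
b_j'\le-\lambda_j(b_j-1)+2 .
$$
Since $p_j$ rotates, every $s$-interval of length $4$ contains a zero of $x_j$. After such a zero, $|x_j|\le u^4$ and $\lambda_j\ge u^{-6}/2$ during a time at least $cu^6$. Thus $\int\lambda_j\,ds\ge c$ over every interval of length $5$, with $c$ independent of $u_0$. It follows that $b_j\le C_1$ eventually, where $C_1$ is independent of $u_0$. If $P(0)\in U$, this holds from the start. We require $(M+1)C_1^2u_0\le1$.

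Let $n\notin W$. If all $p_j$ become active, then Lemma 1 and the inequality $|q_j-1|^2\ge\frac12|e^{ix_j}-1|^2-C_1^2u^2$ give
\begin{equation}\label{Q}
Q\ge c_1/2\quad\text{eventually, and from the start if }P(0)\in U .
\end{equation}
If some $p_j$ never becomes active, (\ref{Q}) holds because of the term $(|p_j|^2-1)^2$.

\emph{Step 3: the switch.} The angle $\alpha=\arg v$ satisfies $|\alpha'-\Omega|\le2u^6$. Modulo $2\pi$, call $|\alpha|\le\pi/3$ the growth arc and $|\alpha-\pi|\le\pi/3$ the decay arc. Using $||v|-1|\le u\le0.01$ and $Q\ge u$, one checks the following.
\begin{itemize}
\item[(a)] Between these arcs $\alpha'\ge0.4$.
\item[(b)] On the decay arc $g\le-1/2$. At $\alpha=\pi$ one has $\alpha'<0$ if $Q\ge c_1/2$.
\item[(c)] On the growth arc $g\ge0.1$ if $S\le S_0/10$, and $\alpha'\ge1$ if $S\ge S_0/10$.
\item[(d)] At $\alpha=0$ one has $\alpha'<0$ if $S\le S_0/25$.
\end{itemize}
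By (a), either $\alpha\to+\infty$ or $\alpha$ eventually stays in one arc. In the first case (d) gives $S>S_0/25$ at arbitrarily large times. For $n\notin W$ this case is excluded by (b) and (\ref{Q}). If $\alpha$ stays in the decay arc, then $\limsup S\le r$. If $\alpha$ stays in the growth arc, then $S<r$ throughout this stay. Indeed, otherwise $S$ would reach $S_0/10$ and remain above it, and $\alpha$ would leave the arc by (c). This proves 1).

In 2), we have $S\le r$ while $\alpha$ is in the decay arc. For $n\notin W$ it never leaves this arc. If it leaves, it reaches the growth arc within $s$-time $3$, during which $S\le2r$. If $S$ never exceeds $S_0/25$, then $\alpha$ stays in the growth arc by (d), and so $S<r$ there.

Suppose 3) fails. A $0$-trajectory cannot stay in the growth arc. So $\alpha$ eventually stays in the decay arc and $u\to0$. Let $x^*$ be a zero of $E_1$, and choose $\psi_j^*$ with $\sin\psi_j^*/\cos^2\psi_j^*=x_j^*$. The linear flow with frequencies $\nu_j$ is minimal, and $(\arg p_j)'\to\nu_j$. Hence for every small $b>0$ there are arbitrarily late $s$-intervals of length $b$ on which $\arg p_j=\psi_j^*+O(b)$ for all $j$. By Step 2, $Q\le Cb^2$ on late intervals of this kind, with $C$ independent of $b$. On such an interval $\alpha$ gains at least $c/b-2b$. For small $b$ this is a contradiction.
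\end{proof}

\section{Realization of the polynomial system by a phase-locked loop}

Fix an even $N>\deg F$. By (\ref{Fprop}), $N\ge K+4$. Let $\omega_j=2^{(j-1)/m}$, $j=1,\dots,m$. For $k\in\mathbb Z^m$ write $|k|=\sum|k_j|$ and $k^+=(|k_1|,\dots,|k_m|)$. If $k\ne0$, then $k\cdot\omega$ is a nonzero algebraic integer, and taking its norm gives $|k\cdot\omega|\ge c|k|^{1-m}$.

Introduce real parameters $\eta=(\eta_{k^+,j})$, indexed by the pairs with $0<|k|<N$ and $k_j\neq0$. Let $\mathcal A=\{(k\cdot\omega)^2:0<|k|<N\}$ and $L=2|\mathcal A|+1$. By partial fractions there is a unique real function $G(p)=\sum_{l=1}^LG_l/(p+l)$ with
\begin{equation}\label{G}
\nu\operatorname{Im}G(i\nu)=\nu^2\,\frac{\prod_{b\in\mathcal A}(\nu^2-b)^2+\Psi_\eta(\nu^2)}{\prod_{l=1}^L(\nu^2+l^2)} .
\end{equation}
Here $\Psi_\eta$ is the polynomial of degree less than $|\mathcal A|$, linear in $\eta$, for which
$$
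\operatorname{Im}G(ik\cdot\omega)=\sum_{j:\,k_j\ne0}\eta_{k^+,j}\operatorname{sign}k_j\qquad(0<|k|<N).
$$
Letting $\nu\to\infty$ in (\ref{G}), we find $\sum G_l=-1$.

Let $\kappa\ge1$, $0<d\le1$, $0\le\mu\le d^2$, and let $\e>0$ be small. Our loop is
\begin{equation}\label{loop}
\begin{gathered}
\dot\theta=-\e^2\kappa\varphi(\sigma),\qquad
\dot z_j=(i\omega_j-\e^3d)z_j+(i\e^2-\e^3d)\varphi(\sigma),\\
\dot\xi_l=-l\xi_l+\varphi(\sigma)\quad(1\le l\le L),\qquad \mu\dot\xi_0=-\xi_0+\varphi(\sigma),\\
\sigma=\sigma^0+\e\sum_{l=1}^LG_l\xi_l-\mu\rho_0\xi_0,\qquad \sigma^0=\theta+\sum_j(z_j+\bar z_j),
\end{gathered}
\end{equation}
where $z_j\in\mathbb C$ and $\rho_0=-\e-\e^2\kappa-2m\e^3d$. For $\mu=0$ the variable $\xi_0$ is not a part of the state.

The vector $\mathbf x=(z,\xi_1,\dots,\xi_L)$ is the state of a stable filter of real order $m_0=2m+L$. By the choice of $\rho_0$, the difference $\dot\sigma-\rho_0\xi_0$ is a linear function of $\mathbf x$. Since $\rho_0\ne0$, an invertible linear change of the state turns (\ref{loop}) into (\ref{pll}).

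Put $z_j=\frac12r_je^{i\psi_j}$, $I_j=\omega_j|z_j|^2$ and $R=\one I$. With the Bessel functions $J_k$, define
$$
\mathcal J(I)=\prod_jJ_0(r_j),\qquad V(\theta,I)=\beta-\mathcal J\sin\theta,\qquad B_j(I)=\omega_jr_jJ_1(r_j)\prod_{i\ne j}J_0(r_i).
$$
Then $B_j=2I_j(1+O(R))$ and $|B_j|\le2I_j$. Also $1-R\le\mathcal J\le1-R/3$ for $R\le1/4$. The Fourier expansion of $\varphi(\sigma^0)$ in $\psi$ is $\sum_kw_k$, where
$$
w_0=-V,\qquad w_k=\sin\big(\theta+\tfrac\pi2|k|\big)\prod_jJ_{|k_j|}(r_j)\,e^{ik\cdot\psi}\quad(k\ne0).
$$
Let $G_\mu(p)=G(p)+\mu/(1+\mu p)$. The averaged field for $I$ will be
\begin{equation}\label{avg}
\mathcal F(\theta,I)=\mathcal G(\sin^2\theta,I)-d\,(2I+B(I)\cos\theta),\qquad
\mathcal G_j=-\omega_j\sum_{k\ne0}k_j\operatorname{Im}G_\mu(ik\cdot\omega)\,|w_k|^2 .
\end{equation}
The field $\mathcal G(s,I)$ is affine in $s=\sin^2\theta$: terms with even $|k|$ carry the factor $s$, and those with odd $|k|$ the factor $1-s$. It is entire in $I$, and $I_j$ divides $\mathcal G_j$. Denote by $T(s,I)$ the field $\mathcal G$ for $\eta=0$, $\mu=0$.

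Let $\sigma_*$ be one of $\sigma_\pm$. For small $R$, let $\Theta(I)$ be the root of $V(\cdot,I)$ with $\Theta(0)=\sigma_*$. Given $\Lambda,\delta>0$, put
$$
F^\delta(I)=\Lambda\delta^NF(I/\delta).
$$
In the variable $P=I/\delta$ and the time $\Lambda\delta^{N-1}\tau$, the system $dI/d\tau=F^\delta(I)$ becomes (\ref{model}). This scaling is understood whenever we apply Lemma 2.

{\bf Lemma 3.} {\it 1) Let $s\in[0,1]$. For $R\le1$ one has $\|T\|\le CR^N$ and $\one T\le-csR^N$. For every $b>0$ one has $\one T\le-c(b)<0$ on $\{R\ge b\}$. Everywhere $\one\mathcal G\le\one T+C(|\eta|+\mu^2R)$.

2) There is exactly one $\eta=\eta(a)$ with $\mathcal F(\Theta(I),I)=F^\delta(I)+O(R^N)$. It solves a nonsingular linear system.}

\begin{proof}
We have $\one\mathcal G=-\sum_k(k\cdot\omega)\operatorname{Im}G_\mu(ik\cdot\omega)|w_k|^2$. For $\eta=0$ the function (\ref{G}) vanishes at $k\cdot\omega$ if $|k|<N$, is positive there if $|k|\ge N$, and tends to $1$ at infinity. So $T=O(R^N)$, and the vectors $k$ with a single nonzero entry $\pm N$ give $\one T\le-csR^N$. If $R>0$, the products $\prod J_{|k_j|}(r_j)$ are nonzero for some large $|k|$ of each parity. Hence $\one T<0$.

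It remains to make this bound uniform for large $R$. Let $\partial=\omega\cdot\partial_\psi$, and let $\langle\cdot\rangle$ be the mean over $\psi$. Integration by parts gives
$$
\sum(k\cdot\omega)^2|w_k|^2=\langle(\partial\sigma^0)^2\cos^2\sigma^0\rangle
=\tfrac12\langle(\partial\sigma^0)^2\rangle-\tfrac14\langle\partial^2\sigma^0\sin2\sigma^0\rangle\ge R-C\sqrt R .
$$
Also $\sum(k\cdot\omega)^4|w_k|^2=\langle(\partial^2\sin\sigma^0)^2\rangle\le CR^2$ for $R\ge1$. Fix $\nu_*$ such that (\ref{G}) exceeds $1/2$ for $|\nu|\ge\nu_*$. By the Cauchy--Schwarz inequality, the sum of $|w_k|^2$ over $|k\cdot\omega|\ge\nu_*$ is bounded away from zero for large $R$, as required.

The last assertion of 1) holds because $\eta$ and $\mu$ change $\nu\operatorname{Im}G_\mu(i\nu)$ by at most $C|\eta|+\mu^2\nu^2$.

For 2), note that by symmetry in the signs of the $k_i$, the parameter $\eta_{k^+,j}$ affects only the component $j$ modulo $O(R^N)$. Its lowest term there is the monomial $I^{k^+}$. The coefficient is a nonzero constant times $\beta^2$ for even $|k|$, and times $1-\beta^2$ for odd $|k|$. These monomials are all the monomials of degree less than $N$ which are divisible by $I_j$. So the system is triangular and nonsingular.
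\end{proof}

Now we compare the loop with the averaged field. Put
$$
\zeta_l=\xi_l-\sum_k\frac{w_k}{l+ik\cdot\omega}\quad(l\ge1),\qquad \zeta_0=\xi_0-\sum_k\frac{w_k}{1+i\mu k\cdot\omega}\quad(\text{if }\mu>0).
$$
The deviation from the equilibrium $\sigma_\pm$ is $X_\pm=(\theta-\sigma_\pm,z,\zeta)$, with the first entry reduced to $[-\pi,\pi]$. We write $X$ for the deviation from $\sigma_*$. A prime now denotes $d/d\tau$, where $\tau=\e^3t$. The symbol $o(\cdot)$ refers to $\e\to0$ with the other parameters fixed, uniformly in $a$ and in the state.

{\bf Lemma 4.} {\it Fix algebraic $\beta,\Lambda,\delta,\kappa,d,\mu$ such that $|\eta(a)|\le1/2$ on $[0,1]$. For small rational $\e$ one can choose $\eta=\eta(a)+O(\e)$, continuous in $a$, so that the loops with $a=1/n$ form a computable sequence and the following holds.

1) Every solution enters a forward invariant set $\mathcal D$, compact modulo $2\pi$, on which $|z|\le C/d$. The constant $C$ does not depend on the listed parameters. The set $\mathcal D$ contains all states with $|z|\le1$ and $\max|\xi_l|\le3$.

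2) There are functions $\vartheta$, $Z$ which are $O(\e^2)$-close to $\theta$, $z$ in $C^1(\mathcal D)$ and coincide with them at the equilibria. From now on let $I_j=\omega_j|Z_j|^2$. For either sign, on $\mathcal D$,
\begin{equation}\label{glob}
\e\vartheta'=\kappa V(\vartheta,I)+O(\e|X_\pm|),\qquad I'=\mathcal F(\vartheta,I)+O(\e|X_\pm|^2),\qquad
\frac{d|\zeta|^2}{dt}\le-|\zeta|^2+O(\e^2|X_\pm|^2),
\end{equation}
where $\mathcal F$ is taken at $\eta(a)$.

3) There is a polynomial $h(I)=\Theta(I)+O(R^N)+o(R)$ such that, for small $R$ and $\chi=\vartheta-h(I)$,
\begin{align}
\e\chi'&=-\kappa\big[\chi\cos\sigma_*+O(\chi^2+R|\chi|+R^N)\big]+o(|\chi|+R^N+|X|^{2N}),\label{loc1}\\
I'&=F^\delta+T(\sin^2\Theta,I)+O\big(R|\chi|+(|\eta|+d+R)R^N\big)+o(R^N+|X|^{2N}).\label{loc2}
\end{align}
The constants in these $O$-terms depend only on $\beta$.}

\begin{proof}
Eventually $|\xi_l|\le3$ for all $l$, and then $\sigma-\sigma^0=O(\e)$. Put
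$$
H=\sum\omega_j|z_j|^2-\e^2\big(\cos\sigma^0+\beta(\sigma^0-\theta)\big).
$$
In $\dot H$ the terms of order $\e^2$ cancel, and $\dot H\le\e^3(-2d|z|^2+C|z|+o(1))$. This proves 1), with $\mathcal D=\{\max|\xi_l|\le3,\ H\le C/d^2\}$.

\emph{Averaging.} For $\e=0$ the system is linear and diagonal in $(\theta,z,\zeta)$. Denote its Lie derivative by $\mathcal L$. The perturbation is entire and vanishes at both equilibria. It is $O(\e)$ in the equation for $\zeta$, which gives the last inequality in (\ref{glob}), and it is $O(\e^2)$ in the other equations. Moreover $\sigma=\sigma^0+\e\sigma^1+O(\e^2)$, where $\sigma^1$ is $\sum_kG_\mu(ik\cdot\omega)w_k$ plus a linear form in $\zeta$. Therefore
$$
\dot\theta=-\e^2\kappa\varphi(\sigma^0)+O(\e^3),\qquad
\dot z_j=i\omega_jz_j+i\e^2\varphi(\sigma^0)+\e^3\big(i\sigma^1\cos\sigma^0-dz_j-d\varphi(\sigma^0)\big)+O(\e^4).
$$
We remove the nonresonant terms displayed here by inverting $\mathcal L$, respectively $\mathcal L-i\omega_j$, on Fourier modes. The divisors are bounded below by a negative power of $1+|k|$, so the corrections to $\theta$ and $z_j$ are entire. They vanish at both equilibria. The correction to $z_j$ of order $\e^2$ does not depend on $\zeta$, so it produces no new terms of order $\e^3$. The corrected variables satisfy
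\begin{equation}\label{nf}
\dot\vartheta=\e^2\kappa V(\vartheta,I)+\e^3\mathcal R_0,\qquad
\dot Z_j=Z_j\big(i\omega_j+i\e^2A_j(\vartheta,I)+\e^3\hat A_j(\vartheta,I)\big)+\e^4\mathcal R_j .
\end{equation}
The remainders $\mathcal R_0,\mathcal R_j$ are smooth in all arguments, including $\e$, and vanish at the equilibria. The formula for $w_k$ shows that $A_j$ is real. Further, at $\zeta=0$,
$$
2I_j\operatorname{Re}\hat A_j=-\omega_j\langle\sigma^1\partial_{\psi_j}\varphi(\sigma^0)\rangle-2dI_j-d\omega_j\langle(z_j+\bar z_j)\sin\sigma^0\rangle=\mathcal F_j
$$
by Parseval's identity. This gives (\ref{glob}).

\emph{Exact jets.} We make further corrections, which do not affect (\ref{glob}). Add $\e^3\mathcal P_0(X)$ to $\vartheta$ and $\e^4\mathcal P_j(X)$ to $Z_j$. Add $\e^3\mathcal Q_0(\vartheta-\sigma_*,I)$ and $\e^4Z_j\mathcal Q_j(\vartheta-\sigma_*,I)$ to the main parts of (\ref{nf}), and redefine the remainders accordingly. Here $\mathcal P_0,\mathcal P_j$ are combinations of nonresonant monomials in $X$, and $\mathcal Q_0,z_j\mathcal Q_j$ are combinations of resonant ones, all of degrees $1,\dots,2N-1$. Since the $\omega_j$ are independent and $\zeta$ is damped, the resonant monomials have exactly the form just written. All added terms are multiplied by a periodic cutoff in the phase, equal to $1$ near $\sigma_*$ and supported away from the other equilibrium.

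Let $\kappa V_\e$ and $\mathcal F_\e$ be the resulting main parts of $\e\vartheta'$ and $I'$. Note that $I_j$ divides the $j$-th component of $\mathcal F_\e$. Let $h$ be a polynomial of degree less than $N$ with $h(0)=\sigma_*$. We impose the conditions
\begin{equation}\label{jets}
\kappa V_\e(h(I),I)=\e\,\nabla h\cdot F^\delta+O(R^N),\qquad
\mathcal F_\e(h(I),I)=F^\delta+O(R^N),\qquad
\mathcal R_0,\mathcal R_j=O(|X|^{2N}).
\end{equation}
They form a square system of equations for $\eta$ and the coefficients of $h-\sigma_*$, $\mathcal P$, $\mathcal Q$. It is polynomial in these unknowns and in $\e,a$. Its coefficients are algebraic, since $\sin\sigma_*$ and $\cos\sigma_*$ are.

Let $\e=0$. The first condition says that $h$ is the Taylor polynomial of $\Theta$, and it is nondegenerate because $\cos\sigma_*\ne0$. The second condition is then that of Lemma 3. The third prescribes $\mathcal L\mathcal P_0-\mathcal Q_0$ and $(\mathcal L-i\omega_j)\mathcal P_j-z_j\mathcal Q_j$, which determines $\mathcal P$ and $\mathcal Q$. Thus the Jacobian is block triangular and invertible.

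By the implicit function theorem and compactness of $[0,1]$, for small $\e$ and every $a$ there is exactly one solution within a fixed rational distance of the solution for $\e=0$. It is $O(\e)$-close to the latter and continuous in $a$. For $a=1/n$ it is algebraic and computable by Tarski's theorem.

Finally, $\mathcal F-T$ is $O(|\eta|+d)$ in $C^N$. On $\theta=\Theta(I)$, its Taylor polynomial of degree $N-1$ is $F^\delta$. Hence
$$
\mathcal F(\Theta,I)=F^\delta+T+O((|\eta|+d)R^N).
$$
Replacing $\Theta$ by its Taylor polynomial costs $O(R^{N+1})$. By (\ref{jets}), passing to $\e>0$ costs $O(\e R^N)$. Expanding $V_\e$ and $\mathcal F_\e$ at $\vartheta=h(I)$, we obtain (\ref{loc1}) and (\ref{loc2}).
\end{proof}

For a small $w>0$ define two strips (modulo $2\pi$), a cone, and a thin set which we call the \emph{core}:
$$
\Gamma_\pm=\{|\vartheta-\sigma_\pm|\le w\},\qquad \mathcal K=\{2|\zeta|^2\le|X|^2\},\qquad \mathcal C=\mathcal K\cap\{|\chi|\le R^{N-1/2}\}.
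$$
We take $w\le\frac14\cos\sigma_+$, so that $|\cos\sigma|\ge\frac12\cos\sigma_+$ within $2w$ of $\sigma_\pm$.

{\bf Lemma 5.} {\it Let $w$ and then $R_1$ be small, depending only on $\beta$, and let $\e$ be small. A solution in $\mathcal D$ either enters $\mathcal K$ and stays there, or tends to the equilibrium $\sigma_*$. As long as $R\le R_1$, the following holds.

1) The strip $\Gamma_+$ is forward invariant. A solution outside $\Gamma_-$ reaches $\Gamma_+$ in $\tau$-time $O(\e)$, without meeting $\Gamma_-$.

2) Let $\sigma_*=\sigma_+$. Then $\mathcal C$ is forward invariant, and $|\chi|'\le-c|\chi|/\e$ in $(\mathcal K\cap\Gamma_+)\setminus\mathcal C$.

3) Let $\sigma_*=\sigma_-$. Then a solution which stays in $\mathcal K\cap\Gamma_-$ forever stays in $\mathcal C$.

4) In $\mathcal C$ one has $|X|^2\le CR$ and, with a constant depending only on $\beta$,
\begin{equation}\label{core}
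\|I'-F^\delta(I)-T(\sin^2\Theta,I)\|\le C(|\eta|+d+\sqrt R)\,R^N .
\end{equation}}

\begin{proof}
Where $2|\zeta|^2\ge|X|^2$, we have $d|\zeta|^2/dt\le-|\zeta|^2/2$ by (\ref{glob}), while $|X|^2-|\zeta|^2$ changes at the rate $O(\e^2|\zeta|^2)$. This proves the assertion about $\mathcal K$.

Outside the interiors of the strips, $V$ has the sign of $\beta-\sin\vartheta$ and is bounded away from zero. This gives 1).

In the part of $\mathcal K$ lying in the strip of $\sigma_*$ we have $|X|^2\le C(\chi^2+R)$. So (\ref{loc2}) gives 4). Where $|\chi|\ge R^{N-1/2}$, the first term in (\ref{loc1}) dominates. Thus $|\chi|$ decreases for $\sigma_*=\sigma_+$, and increases for $\sigma_*=\sigma_-$, at an exponential rate at least $c/\e$. On $|\chi|=R^{N-1/2}$ we have $R'=O(R)$, so this surface is crossed only inwards in the first case and only outwards in the second. This gives 2) and 3).
\end{proof}

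\section{Undecidability of gradient-like behavior}

{\bf Theorem 1.} {\it Let $\mu\ge0$ and $\beta\in(0,1)$ be algebraic. There is a computable sequence of loops (\ref{pll}), with stable filters of order $m_0$ and real algebraic coefficients, such that the locked state of every loop is exponentially stable, and the $n$-th loop is gradient-like if and only if $n\notin W$.}

\begin{proof}
Take $\sigma_*=\sigma_-$ and $\kappa=1$. Choose $w$, $R_1$, $1/\Lambda$, $d$, $\delta$, $\mu$, $\e$ small, in this order, with $\Lambda\delta\le d$ and $\mu\le d^2$. By Lemma 3, $\eta=O(d)$.

The $d$-term of (\ref{avg}) has nonpositive components. So Lemma 3 and (\ref{glob}) give $R'\le-c(R_1)+Cd+o(1)<0$ in $\mathcal D\cap\{R\ge R_1\}$. Every solution therefore eventually satisfies $R\le R_1$. By Lemma 5, it eventually stays in one of the strips.

\emph{The strip $\Gamma_+$.} Write $\mathcal F_j-T_j=I_j\ell_j(\theta,I)$. The functions $\ell_j$ are $O(d)$ in $C^1$. Since $F$ has no linear terms, $\ell_j(\sigma_-,0)=0$. Then (\ref{avg}) gives $\ell_j(\sigma_+,0)=-4d\cos\sigma_+$. Hence $\one\mathcal F\le-2dR\cos\sigma_+$ in $\Gamma_+$, provided $w$ and $R_1$ are small, independently of $d$. Also
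$$
2(\vartheta-\sigma_+)V\le-c(\vartheta-\sigma_+)^2+R\cos\sigma_+ .
$$
By (\ref{glob}), the function $H_1=\e d(\vartheta-\sigma_+)^2+R+\e^2|\zeta|^2$ satisfies
$$
H_1'\le-cd(\vartheta-\sigma_+)^2-dR\cos\sigma_+-|\zeta|^2/\e+O(\e|X_+|^2)\le-c'|X_+|^2 .
$$
So the locked state is exponentially stable and attracts all solutions which stay in $\Gamma_+$.

\emph{The strip $\Gamma_-$.} By Lemma 5, a solution which stays in $\Gamma_-$ either converges or eventually stays in $\mathcal C$ with $R>0$. Consider the second case. By (\ref{core}), (\ref{Fprop}) and Lemma 3, $R'\le-cR^N$ for $\delta S_0\le R\le R_1$. So eventually $S=R/\delta\le S_0$. By (\ref{core}) again, the error of the curve $P=I/\delta$ is
$$
\mathcal E\le CS^N/\Lambda\le S^K/20 .
$$
Thus $P$ is a $0$-trajectory. If $n\notin W$, Lemma 2 gives $R\to0$, and hence $X\to0$. The loop is gradient-like.

Let $n\in W$. Fix $z$ with $(\omega_j|z_j|^2/\delta)_j\in U$, put $\zeta=0$, and let $\theta$ run over $[\sigma_--2w,\sigma_-+2w]$. These initial states lie in $\mathcal D\cap\mathcal K$, and $P(0)\in U$ for small $\e$. The endpoints of the segment are attracted to $\sigma_+$ and to $\sigma_++2\pi$. The two basins are open and disjoint, so some point of the segment belongs to neither. Its solution stays in $\Gamma_-$, and hence in $\mathcal C$, for all $\tau\ge0$. By Lemma 2, $R>\delta S_0/25$ at arbitrarily large times. This solution does not converge.
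\end{proof}

\section{Undecidability of cycle slipping}

The oscillations used in Theorem 1 are too small to make the phase rotate. We now take $1-\beta$ of order $\delta$, so that they destroy the root of $V$.

{\bf Theorem 2.} {\it There is $\beta_0<1$ with the following property. Let $\mu\ge0$ and $\beta\in(\beta_0,1)$ be algebraic. Then there are a computable sequence of loops (\ref{pll}), $n\ge n_0$, with stable filters of order $m_0$ and real algebraic coefficients, and an open ball $\mathcal B$ of initial states, independent of $n$, such that the following holds.

1) Let $n\notin W$. Then every solution slips finitely many cycles, and almost every solution tends to a locked state. Every solution starting in $\mathcal B$ tends to a locked state and slips no cycle.

2) Let $n\in W$. Then every solution starting in $\mathcal B$ slips at least one cycle, and $\sigma(t)\to+\infty$ for almost all of them.}

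\begin{proof}
Take $\sigma_*=\sigma_+$ and $\beta=1-\delta S_0/200$. The constants are chosen in the following order. First, $\Lambda$ is so large that $\|T\|\le\Lambda R^N/60$ for $R\le1$. Next, $\delta$ is any sufficiently small algebraic number. Then we take $w,R_1$ from Lemma 5 and $\kappa\ge100m/\cos\sigma_+$. Then we take a small $r$ and put
$$
\varrho=r^2,\qquad d=\varrho^{K-2},\qquad \mu\le d^2 .
$$
The number $\e$ is chosen last. Constants which may depend on $\delta$ carry the index $\delta$.

\emph{Step 1: the size of the coefficients.} Let $\eta^0$ and $\mathcal G^0$ correspond to $d=\mu=0$ in Lemma 3. Put $s_*(I)=\beta^2/\mathcal J^2$, which equals $\sin^2\Theta$ for small $R$. The Taylor coefficients of $s_*$ are bounded uniformly in $\delta$. We claim that
$$
\eta^0_{k^+,j}=O(\delta^{N-|k|}).
$$
We use induction on $i=|k|$. The parameters of lower degree contribute $O(\delta^{N-i+1})$ to the equations of degree $i$. For even $i$, the coefficient of $F^\delta$ is $O(\delta^{N-i})$, and we divide by $\beta^2$. For odd $i$, the coefficient of $F^\delta$ vanishes by (\ref{Fprop}), and we divide by $1-\beta^2\ge c\delta$. This proves the claim.

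Consequently, for $s\in[0,1]$ and any fixed $S_1$,
\begin{align}
\mathcal G^0(s,I)-T(s,I)&=O(\delta R^{N-1})&&(\delta\le R\le1),\label{G1}\\
\mathcal G^0(s,I)-T(s,I)&=F^\delta(I)+O(\delta R^N+\delta^N|s-s_*|)&&(R\le\delta S_1).\label{G2}
\end{align}
For $R\le1$, restoring $d$ and $\mu$ changes the averaged field by at most $C_\delta dR$.

\emph{Step 2: averaging over the phase.} Along a solution in $\mathcal D$ put
$$
\bar s(\tau)=\int_0^\infty e^{-b}\sin^2\vartheta(\tau+\sqrt\e\,b)\,db,\qquad\text{so that}\quad \sqrt\e\,\bar s'=\bar s-\sin^2\vartheta .
$$
For $R\le1/4$ we have
\begin{equation}\label{sbar}
|\bar s-s_*|\le4\sqrt{(\beta^2-\mathcal J^2)_+}+o(1).
\end{equation}
Indeed, $|\sin^2\vartheta-s_*|\le4|V|$. On an interval of fixed length $t_0$ in the time $\kappa\tau/\e$, the phase $\vartheta$ is $o(1)$-close to a solution of $\dot\vartheta=V(\vartheta,I)$ with frozen $I$. Such a solution is monotone and has mean speed $\sqrt{(\beta^2-\mathcal J^2)_+}$. So the mean of $|V|$ over the interval exceeds this speed by at most $2\pi/t_0+o(1)$. Since $I'=O(1)$ and $t_0$ is arbitrary, (\ref{sbar}) follows. The square root in (\ref{sbar}) is at most $\sqrt{2R}$, and it vanishes for $R\le\delta S_0/200$.

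Let $\gamma(R)\in[0,1]$ be smooth, equal to $0$ for $R\le\delta\varrho/4$ and to $1$ for $R\ge\delta\varrho/3$. Define
$$
\delta P=I+\sqrt\e\,\gamma(R)\,\bar s\,\partial_s\mathcal G(I),\qquad S=\one P .
$$
Then $P=I/\delta+o(1)$, with $P=I/\delta$ for $R\le\delta\varrho/4$. By (\ref{glob}),
\begin{equation}\label{Peq}
\delta P'=\mathcal G(s,I)-d(2I+B\cos\vartheta)+o(1),\qquad s=\gamma\bar s+(1-\gamma)\sin^2\vartheta .
\end{equation}

We check that $S'$ is negative and bounded away from zero for $S\ge S_0$. By (\ref{sbar}), there is $R_2>0$, independent of $\delta$, such that $\bar s\ge1/2$ for $R\le R_2$. For $R\ge R_2$, apply Lemma 3. For $\delta S_1\le R\le R_2$, the bound $\one T\le-cR^N/2$ dominates (\ref{G1}) if $S_1$ is a large constant. In the remaining range $\one F^\delta\le-c\delta^N$ and $\one T\le0$, while the remainder in (\ref{G2}) is $O(\delta^{N+1/2})$. Thus every solution eventually satisfies $S\le S_0$, and this inequality persists.

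\emph{Step 3: the errors.} For $\varrho/2\le S\le S_0$, formulas (\ref{G2})--(\ref{Peq}) and the choice of $\Lambda$ give, for small $\delta$,
$$
\mathcal E\le S^K/30+C_\delta\varrho^{K-2}S+o(1).
$$
Since $\varrho=r^2$ and $r$ is small, both conditions (\ref{err}) hold in this range.

In the core we have a better bound:
\begin{equation}\label{good}
\mathcal E\le S^K/20\qquad\text{in }\mathcal C\cap\{S\le2r\}.
\end{equation}
Indeed, (\ref{core}) bounds the error of $I/\delta$ by $C_\delta S^N$. Where $\gamma\neq0$, the additional error is at most $C_\delta S|\bar s-\sin^2\vartheta|+o(1)$. This is at most $C_\delta S^N+o(1)$, because $\bar s=\sin^2\Theta+o(1)$ and $|\vartheta-\Theta|\le C_\delta R^{N-1/2}+o(1)$.

\emph{Step 4: small amplitudes are reached only in the core.} We claim that if a solution in $\mathcal D\cap\mathcal K$ has $S\ge\varrho$ at some time, then at every later time either $S\ge\varrho/2$ or the solution lies in $\mathcal C$.

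Suppose $S=\varrho$ and $\cos\vartheta\le0$. Then $s=\sin^2\Theta+o(1)$, and (\ref{Peq}) gives
$$
\delta S'=\one\mathcal F(\Theta,I)+d(\cos\Theta-\cos\vartheta)\one B+o(1)\ge-C_\delta\varrho^K+c_\delta\varrho^{K-1}+o(1)>0 .
$$
So $S$ can fall below $\varrho$ only when $\cos\vartheta>0$, and hence only outside $\Gamma_-$. By Lemma 5, the solution then reaches $\Gamma_+$ and $\mathcal C$ in $\tau$-time $O(\e)$. Meanwhile $S$ changes by $o(1)$. The solution remains in $\mathcal C$ while $S\le\varrho$. This proves the claim.

By Step 3, such a solution gives an $r$-trajectory as soon as $S\le S_0$.

\emph{Step 5: an exceptional set.} We show that the solutions which eventually stay in $\Gamma_-$ with $S\le2r$ form a null set. They eventually satisfy $|\sigma-\sigma_-|\le2w$ modulo $2\pi$. The flow consists of diffeomorphisms. So it suffices to consider the closed set of states whose solutions satisfy $|\sigma-\sigma_-|\le2w$ for all $t\ge0$.

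Suppose two such solutions differ initially only in $\theta$. Mark their differences by a hat, with $\hat\theta(0)>0$, and consider the inequalities
$$
\sum_j|\hat z_j|\le\hat\theta/4,\qquad \max_l|\hat\xi_l|\le2\hat\theta .
$$
While they hold, $\hat\theta/3\le\hat\sigma\le5\hat\theta/3$. By (\ref{loop}) and the choice of $\kappa$,
$$
\frac{d\hat\theta}{dt}\ge\frac{100}6\,m\e^2\hat\theta,\qquad \frac d{dt}\sum_j|\hat z_j|\le\frac{10}3\,m\e^2\hat\theta ,
$$
and $|\hat\xi_l|$ decreases when it equals $2\hat\theta$. So the inequalities persist and $\hat\sigma\to\infty$, which is impossible. Thus the set meets each line in the direction of $\theta$ at most once. It is null by Fubini's theorem.

\emph{Step 6: conclusion.} Choose $z$ so that $(\omega_j|z_j|^2/\delta)_j$ is a point of $U$ with $S=2\varrho$. Take a small neighborhood of the state $(\theta,z,\zeta)=(\sigma_+,z,0)$. For every $n$, its solutions lie in $\mathcal D\cap\mathcal K$, start in $\Gamma_+$, and give $r$-trajectories with $P(0)\in U$ and $\varrho<S(0)<r$. The linear change to the state of (\ref{pll}) is continuous in $a\in[0,1]$. So for $n\ge n_0$ the images of this neighborhood contain a common ball $\mathcal B$, with rational center and radius.

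Let $n\notin W$. A solution which never enters $\mathcal K$ within $\mathcal D$ tends to a locked state. Any other solution eventually either satisfies $S<\varrho$ or is an $r$-trajectory. By Lemma 2, eventually $S\le2r$. So the solution eventually stays in one strip, and $\sigma$ is bounded. By Step 5, this strip is $\Gamma_+$ for almost all solutions. If such a solution stays outside $\mathcal C$, then $\chi\to0$ and $R^{N-1/2}<|\chi|$. If it enters $\mathcal C$, it becomes a $0$-trajectory by (\ref{good}), and $R\to0$ by Lemma 2. In both cases $X\to0$.

For solutions from $\mathcal B$, assertion 2) of Lemma 2 gives $S\le2r$ for all time. They stay in $\Gamma_+$, satisfy $|\sigma-\sigma_+|\le2w$, and slip no cycle. This proves 1).

Let $n\in W$, and take a solution from $\mathcal B$. Whenever $S>S_0/25$, the inequality $R\ge\delta S_0/50$ holds on a following $\tau$-interval whose length does not depend on $\e$. On this interval $V\ge\beta-\mathcal J\ge\delta S_0/600$. So $\vartheta$ gains at least $c_\delta/\e>6\pi$. Moreover, $\vartheta$ never crosses a multiple of $\pi$ downwards, since $V=\beta$ there. Thus one such event makes the solution slip a cycle, and if such events occur at arbitrarily large times, then $\sigma\to+\infty$.

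The solution cannot stay forever in $\Gamma_+\cap\{S\le2r\}$ from some time on. Indeed, it would then enter $\mathcal C$, since otherwise $R\to0$ outside the core, contrary to Step 4. It would become a $0$-trajectory by (\ref{good}), contrary to assertion 3) of Lemma 2. Now assertion 2) of Lemma 2 shows that $S$ exceeds $S_0/25$ at least once. Assertion 1) shows that this happens at arbitrarily large times, unless the solution belongs to the null set of Step 5. This proves 2).
\end{proof}

By an \emph{algorithmic estimate} we mean a procedure which receives a loop (\ref{pll}) with real algebraic coefficients and a rational ball of initial states. It may run forever, but if it stops, it returns a correct finite bound for (\ref{slips}) on this ball. A search through the varying parameters of a frequency-algebraic criterion, or through a hierarchy of matrix inequalities, is of this kind. An \emph{algorithmic criterion} of gradient-like behavior is a procedure which stops only on gradient-like loops.

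{\bf Corollary.} {\it Fix algebraic $\mu\ge0$ and $\beta\in(0,1)$. Consider the loops (\ref{pll}) with stable filters of order $m_0$ and real algebraic coefficients.

1) Gradient-like behavior is undecidable. Every algorithmic criterion misses infinitely many gradient-like loops with an exponentially stable locked state.

2) Let $\beta>\beta_0$. It is undecidable whether all solutions slip finitely many cycles, and whether the solution with a given rational initial state slips a cycle. Every algorithmic estimate fails to stop for infinitely many loops in which no solution from $\mathcal B$ slips a cycle.}

\begin{proof}
Each of these decisions would decide $W$. Next, consider the set of those $n$ for which a criterion stops on the $n$-th loop of Theorem 1, or an estimate stops on the $n$-th loop of Theorem 2 and the ball $\mathcal B$. It is a recursively enumerable subset of the complement of $W$. Suppose that only finitely many loops with $n\notin W$ were missed. Equality of algebraic numbers is decidable, so the complement of $W$ would be recursively enumerable, and $W$ would be decidable.
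\end{proof}

\section{CONCLUSION}

We have shown that neither gradient-like behavior nor the number of slipped cycles can be determined algorithmically for sinusoidal PLLs with stable filters of a fixed large order and real algebraic coefficients. The result on slipping assumes a detuning close to $1$. Both results pass to any class of singularly perturbed or distributed parameter systems which contains these loops. So no refinement of frequency-algebraic criteria can be exact on the whole class.

The loops we construct are critical. They have purely imaginary eigenvalues at the unstable equilibrium in Theorem 1, and at the locked state in Theorem 2. For $n\notin W$, the loops of Theorem 2 are shown to lock from almost every initial state, and are not claimed to be gradient-like. We have not settled the problem for loops with only hyperbolic equilibria, for rational coefficients, or for filters of moderate order.

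\end{document}
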